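# Lower Bounds for Maximum Flow Problems with a Reverse Convex Constraint and Two Factories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to find a maximum integral flow when the concave production cost of two factories, plus a linear transportation cost, must stay within a budget. Kuno's parametric algorithm takes $\tilde O(m^2U)$ time on a network with $m$ arcs and capacities at most $U$. Assuming the Strong Exponential Time Hypothesis, we prove that no polynomial improvement is possible when $U=m^\alpha$, for any fixed $\alpha\ge1$. For $0\le\alpha\le1$, the same hypothesis excludes time $(mU)^{3/2-\varepsilon}$, and hence time $m^{3/2-\varepsilon}$ for unit capacities. These bounds hold on acyclic networks of treewidth at most four, with polynomially bounded integral data, one quadratic and one linear production cost. On such data a single factory takes almost linear time. The bounds also apply to computing the minimum cost of a flow for every flow value.

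**Key words:** Global optimization, reverse convex constraint, maximum flow problem, parametric minimum cost flow, conditional lower bound.

## 1. Introduction

In this paper, we ask how far the parametric algorithm of Kuno [11] for budgeted maximum flows can be accelerated.

Let $G$ be a directed graph with $n$ nodes and $m$ arcs. The arcs have costs $c\ge0$ and integral capacities $u$, the largest of which is $U$. Factories at nodes 1 and 2 produce $y=(y_1,y_2)$ at a concave nondecreasing cost $f(y)$. Given a budget $b$, the problem is

$$
(\mathrm P_2)\quad\left|\begin{array}{ll}
\text{maximize}& y_1+y_2\\
\text{subject to}& x\text{ is a flow sending }y_1\text{ from node 1 and }y_2\text{ from node 2 to node }n,\\
&0\le x\le u,\quad y\in\mathbf Z_+^2,\quad f(y)+c^{\mathsf T}x\le b.
\end{array}\right.
$$

With one factory, a logarithmic number of minimum cost flow computations suffices [11, Theorem 2.3]. For polynomially bounded integral data this now means $m^{1+o(1)}$ time [4]. With two factories, Algorithm C of [11] solves $O(mU\log mU)$ shortest path problems. Using node potentials, it runs in $\tilde O(m^2U)$ time, where $\tilde O$ hides logarithmic factors. The same analysis gives $\tilde O(mv_{\max})$, where $v_{\max}\le mU$ is the maximum flow value without the budget.

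One might hope that recent flow algorithms would remove a factor of $m$ here too. We will show that this would refute the Strong Exponential Time Hypothesis (SETH) [10]. Under SETH, the exponents in both upper bounds are optimal: in $m^2U$ for $U=m^\alpha$ with any fixed $\alpha\ge1$, and in $mv_{\max}$ for $v_{\max}=m^\beta$ with any fixed $\beta>0$. For $U<m$ we obtain the exponent $3/2$ in $mU$, which does not match Algorithm C. For unit capacities we also give a linear-size reduction from the shortest directed cycle problem.

The closest earlier work is that of Disser and Skutella [6]. They simplified Zadeh's networks [15] and used them to prove NP-hardness of several questions on parametric flows. Their reduction from Partition with $N$ items has capacities of about $2^N$. Since Partition is solvable in about $2^{N/2}$ steps [9], it cannot exclude time $U^{1/2}\mathrm{poly}(m)$, and it does not determine the dependence on $m$. SETH-based bounds are known for other pseudo-polynomial problems [1] and for dynamic maximum flow [5]. We know of no earlier superlinear bound for $(\mathrm P_2)$ with polynomially bounded data.

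We borrow the counting network of [6, 15], the splitting of variables into blocks from [14], and the use of increasing costs to order operations from [13]. The new ingredient is a long chain in which one unit of flow evaluates a formula at every stage, together with a way of giving each stage a second input without raising the capacities.

In Section 2, we will prepare three tools for shaping the transportation cost. In Section 3, we will build the chain and prove the bounds.

## 2. Networks with a Prescribed Transportation Cost

We allow parallel arcs; subdividing them at most doubles $m$. A *bundle* is a set of parallel arcs of equal capacity. The first lemma is the counting network of [6], stated with general weights.

**Lemma 2.1.** *Consider a bundle of $T\le2^\ell$ arcs of integral capacity $\delta$, in which arc $t=0,\dots,T-1$ costs*

$$\lambda+\sum_{j<\ell}w_jt_j,$$

*where $t_j$ are the binary digits of $t$. Suppose that $\lambda,w_j$ are nonnegative integers and that $w_j\ge W_j:=w_0+\dots+w_{j-1}$ for each $j$. Then the bundle can be replaced, without changing the capacity or the minimum cost of any throughput, by an acyclic two-terminal network with $4\ell+2$ arcs. Its capacities are at most $2^\ell\delta$, and its costs are nonnegative integers at most $\max\{\lambda,w_0,\dots,w_{\ell-1}\}$. It has a tree decomposition of width at most three with both terminals in one bag.*

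*Proof:* We construct networks $N_j$ of capacity $2^j\delta$ whose minimum cost function $G_j$ has slope $\mu_j(t)=\sum_{i<j}w_it_i$ on $[t\delta,(t+1)\delta]$. Let $N_0$ be one arc of capacity $\delta$ and cost zero.

Given $N_j$ with source $s$ and sink $d$, put $L=2^j\delta$. Add a new source $s'$, a new sink $d'$, and four arcs of capacity $L$:

- $(s',s)$ and $(d,d')$, of cost zero;
- $(s',d)$, of cost $w_j$;
- $(s,d')$, of cost $W_j$.

Suppose that a flow of value $v$ sends $\zeta$ through $N_j$, $\xi$ along $(s',d)$ and $\xi'$ along $(s,d')$. Then $v=\zeta+\xi+\xi'$, $\zeta+\xi\le L$ and $\zeta+\xi'\le L$. Hence $\xi,\xi'\ge\max\{0,v-L\}$ and $\zeta\le\min\{v,2L-v\}$. The cost is at least

$$G_j(\zeta)+W_j(v-\zeta)+(w_j-W_j)\xi .$$

The slopes of $G_j$ are at most $W_j$, so this expression is nonincreasing in $\zeta$. It is also nondecreasing in $\xi$. The bounds on $\zeta,\xi,\xi'$ can be attained simultaneously, and therefore

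$$
G_{j+1}(v)=\begin{cases}G_j(v),&0\le v\le L,\\ G_j(2L-v)+(W_j+w_j)(v-L),&L\le v\le2L.\end{cases}
$$

The slope on interval number $2^j+t$ is $W_j+w_j-\mu_j(2^j-1-t)=w_j+\mu_j(t)$, as required.

Finally, put an arc of cost $\lambda$ and capacity $T\delta$ in series with $N_\ell$. The bags $\{s',d',s,d\}$, with one more bag for this arc, form the tree decomposition. □

The lemma applies in particular when the costs form an increasing arithmetic progression of nonnegative integers.

Next we force a given network, called the *core*, through a prescribed sequence of supplies and demands. The core has nonnegative integral costs and capacities. A *move* injects nonnegative integral amounts at some of its nodes and withdraws such amounts at some of its nodes, with the same positive total.

Consider moves $1,\dots,K$ with totals $\delta_1,\dots,\delta_K$, and let $v_k=\delta_1+\dots+\delta_k$, $v_0=0$ and $Y=v_K$. Assume that the net supplies accumulated by the first $k$ moves can be routed in the core, at minimum cost $\pi_k$. Choose integers $\theta_k\ge\pi_k$, with $\theta_0=\pi_0=0$, and an integer $M$ such that

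$$\gamma_k:=\frac{\theta_k-\theta_{k-1}}{\delta_k}\in\mathbf Z,\qquad M>\sum_{k=1}^K|\theta_k-\theta_{k-1}|.\tag{2.1}$$

Add a source 1 and a sink $n$, and join them to the core as follows.

- For each injection of move $k$, add an arc from node 1 of cost $M(v_{k-1}+v_k)$.
- For each withdrawal of move $k$, add an arc to node $n$ of cost $M(v_{k-1}+v_k)-\gamma_k$.

The capacity of each arc is the amount injected or withdrawn. All costs are nonnegative, and the maximum flow value is $Y$. Let $g(v)$ be the minimum cost of a flow of value $v$ from 1 to $n$.

**Lemma 2.2.** *For every $k$,*

$$g(v_k)=2Mv_k^2+\pi_k-\theta_k .$$

*For every other integer $v\in[0,Y]$, we have $g(v)>2Mv^2$.*

*Proof:* It suffices to consider integral flows. The arcs leaving node 1 offer $\delta_k$ units at price $M(v_{k-1}+v_k)$, and these prices increase strictly with $k$. For $v\in[v_{k-1},v_k]$, the cheapest $v$ units cost

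$$M\{v^2+(v-v_{k-1})(v_k-v)\}.$$

The same holds for the arcs entering node $n$ if the terms $\gamma_k$ are ignored.

Call a flow *regular* if, for some $k$, it saturates the arcs of moves $1,\dots,k$ and leaves those of later moves empty. An irregular integral flow of value $v$ pays at least $M(2v^2+1)$ in the terms just considered. By (2.1), the terms $\gamma_k$ save less than $M$. The core costs are nonnegative, so the total exceeds $2Mv^2$.

The cheapest regular flow of value $v_k$ costs $2Mv_k^2-\theta_k+\pi_k$, which is at most $2Mv_k^2$. □

To obtain an instance of $(\mathrm P_2)$, join a new node 2 to node $n$ by arcs of cost zero and total capacity $Y$. Then $v_{\max}=2Y$. With $\bar y_1=\min\{y_1,Y\}$, let

$$f(y)=2M(2Y\bar y_1-\bar y_1^2)+4MYy_2,\qquad b=4MY^2-1.\tag{2.2}$$

This function is separable, concave and nondecreasing.

**Lemma 2.3.** *The optimal value of this instance is at least $Y$ if and only if $\pi_k<\theta_k$ for some $k$.*

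*Proof:* Deleting paths from a flow does not increase either cost. Hence the feasible vectors $y$ are closed under decreasing their coordinates, and the optimal value is at least $Y$ exactly when some feasible $y$ has $y_1+y_2=Y$. For such a vector the least total cost is

$$4MY^2+g(y_1)-2My_1^2 .$$

The assertion follows from Lemma 2.2 and the integrality of the data. □

## 3. The Problem with Two Factories

Let $\Phi$ be a formula in conjunctive normal form with $\nu$ variables and distinct clauses $C_1,\dots,C_\kappa$, where $\kappa\ge1$. We may assume that no clause contains a variable twice. Split the variables into three blocks of sizes $p,q,r$, where $p\ge1$ and $q\le p$, and put

$$P=2^p,\quad Q=2^q,\quad R=2^r,\quad D=2(\kappa+\nu),\quad H=\kappa R .$$

An assignment is a triple $(a,a',a'')$ of integers in $[0,P)\times[0,Q)\times[0,R)$, read in binary. Let $N(a,a')$ be the number of values $a''$ for which $(a,a',a'')$ satisfies $\Phi$.

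### 3.1. Evaluation of $\Phi$ by a chain of stages

For each $a''$ and each $l\in\{1,\dots,\kappa\}$, let $\Psi_{a'',l}(a,a')\in\{0,1\}$ indicate that $C_l$ is the first clause violated by $(a,a',a'')$. Then

$$\sum_{a'',\,l}\Psi_{a'',l}(a,a')=R-N(a,a').\tag{3.1}$$

Each $\Psi=\Psi_{a'',l}$ is a conjunction of fewer than $D/2$ clauses, namely $C_1,\dots,C_{l-1}$ and the negations of the literals of $C_l$. We associate with it $D$ pairs of functions $(A_e,B_e)$.

- For each clause of $\Psi$, let $A_e(a)$ count its true literals in the first and third blocks, and let $B_e(a')$ count those in the second block.
- Add copies of the constant pair $(1,0)$ until there are $D/2$ pairs. At least one copy is added.
- For each of these $D/2$ pairs, add the pair $(2\nu-A_e,\,2\nu-B_e)$.

Every function takes values in $[0,2\nu]$ and is affine in the binary digits of its argument, with coefficients $0,\pm1$. A pair of the last kind has sum at least $3\nu$. Hence

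$$\sum_eA_e(a)=\sum_eB_e(a')=\nu D,\qquad \min_e\{A_e(a)+B_e(a')\}=\Psi(a,a').\tag{3.2}$$

The *stage* of $\Psi$ has an entry, an exit and $D$ middle nodes. Two bundles meet at middle node $e$, each consisting of unit arcs $t=0,\dots,2P-1$:

- from the entry to $e$, arc $t$ costs $Dt+A_e(t\bmod P)$;
- from $e$ to the exit, arc $t$ costs $Dt+B_e(t\bmod Q)$.

Lemma 2.1 applies to these bundles with $\ell=p+1$. Indeed, each weight $w_j$ differs from $2^jD$ by at most one, so $w_j-W_j\ge D-(p+1)\ge0$.

Define

$$\sigma(a,i)=\sum_{t<i}(D^2t+\nu D)+\sum_{t<a}\{D^2(2t+i)+2\nu D\}+D(2a+i).\tag{3.3}$$

This is a quadratic polynomial in $(a,i)$, and it does not depend on $\Psi$.

**Lemma 3.1.** *Let $0\le a<P$ and $0\le i<Q$. If $Da+1$ units enter the stage at its entry and $i$ units enter at every middle node, then the minimum cost of sending them to the exit is*

$$\sigma(a,i)+\Psi\bigl(a,\,(a+i)\bmod Q\bigr).$$

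*Proof:* Within each bundle the costs increase with $t$. The units entering at the middle nodes may thus be placed on the first $i$ arcs of the outgoing bundles. By (3.2), they cost the first sum in (3.3).

The $(t+1)$-st unit sent from the entry through middle node $e$ then costs

$$D(2t+i)+A_e(t\bmod P)+B_e((t+i)\bmod Q).$$

Call these $D$ options *round* $t$. The last two terms add up to a number in $[0,4\nu]$, and $4\nu<2D$. So every option in round $t$ is cheaper than every option in round $t+1$.

An optimal flow therefore uses rounds $0,\dots,a-1$ completely, together with the cheapest option in round $a$. These options exist because $a+i<2P$. By (3.2), the complete rounds cost the second sum in (3.3), and the last unit costs $D(2a+i)+\Psi(a,(a+i)\bmod Q)$. □

Our core consists of the $H$ stages in series, stage $h$ having entry $z_{h-1}$ and exit $z_h$. The *state* $(a,i)$ is the following vector of supplies and demands:

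- a supply of $Da+1$ at $z_0$, and of $i$ at every middle node;
- a demand of $Di$ at each of $z_1,\dots,z_H$, and a further demand of $Da+1$ at $z_H$.

Flow conservation forces exactly $Da+1$ units into every stage. By Lemma 3.1 and (3.1), the minimum cost of the state is

$$\pi(a,i)=\theta(a,i)-N\bigl(a,(a+i)\bmod Q\bigr),\qquad\text{where }\ \theta(a,i):=H\sigma(a,i)+R.\tag{3.4}$$

### 3.2. Enumeration of the assignments

We visit all states by four kinds of moves. For a move that ends in state $(a,i)$, we set $\theta_k=\theta(a,i)$. The last column below follows from (3.3).

| Move | Injection | Withdrawal | $\delta_k$ | $\gamma_k$ |
|---|---|---|---|---|
| start, to $(0,0)$ | 1 at $z_0$ | 1 at $z_H$ | $1$ | $R$ |
| forward, $(a,i)\to(a+1,i)$ | $D$ at $z_0$ | $D$ at $z_H$ | $D$ | $H\{D(2a+i)+2\nu+2\}$ |
| backward, $(a+1,i)\to(a,i)$ | $D$ at $z_H$ | $D$ at $z_0$ | $D$ | $-H\{D(2a+i)+2\nu+2\}$ |
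| shift, $(0,i)\to(0,i+1)$ | 1 at each middle node | $D$ at each of $z_1,\dots,z_H$ | $HD$ | $Di+\nu+1$ |

Backward moves cancel forward moves inside the chain. This is why the total flow can grow beyond $PQ$ while the capacities stay near $P$.

**Procedure R$(\Phi,p,q,r)$.**

0° Form the core of Section 3.1.

1° Make the start move. Then, for $i=0,\dots,Q-1$, make $P-1$ forward moves, $P-1$ backward moves and, if $i<Q-1$, one shift. The total is
$$Y=1+2Q(P-1)D+(Q-1)HD .$$

2° Let $M=1+Y\,\theta(P-1,Q-1)$. Attach nodes 1 and $n$ as in Section 2.

3° Replace every bundle by the network of Lemma 2.1, grouping the arcs of step 2° as in the proof below.

4° Join node 2 to node $n$ by $\lceil Y/(DP)\rceil$ arcs of cost zero, each of capacity at most $DP$, with total capacity $Y$. Define $f$ and $b$ by (2.2). □

We write $O^*$ for bounds that omit factors polynomial in $\nu$ and $\kappa$.

**Lemma 3.2.** *Procedure R can be carried out in $O^*(Q+R)$ time. It yields an acyclic instance of treewidth at most four, with integral data bounded by $2^{O(\nu)}$, and*

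$$m=O^*(Q+R),\qquad U\le DP,\qquad v_{\max}=O^*\bigl(PQ+(Q-1)R\bigr).$$

*Its optimal value is at least $Y$ if and only if $\Phi$ is satisfiable.*

*Proof:* There are at most $Y$ moves, and $0\le\theta_k\le\theta(P-1,Q-1)$. Hence (2.1) holds, and also $M>H$. By (3.4), we have $\pi_k\le\theta_k$. Every state is visited, and the map $(a,i)\mapsto(a,(a+i)\bmod Q)$ is a bijection. So $\pi_k<\theta_k$ for some $k$ exactly when $\Phi$ is satisfiable. Lemma 2.3 gives the last assertion, since step 3° does not change $g$.

We now group the arcs of step 2°. The start move contributes only two arcs.

For fixed $i$, the forward moves give two bundles, and so do the backward moves. From one move to the next, $v_{k-1}+v_k$ increases by $2D$ and $\gamma_k$ increases by $2HD$. The costs thus form arithmetic progressions with difference $2MD$ on the side of node 1, and $2(M-H)D$ on the side of node $n$.

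Consecutive shifts are $\Pi=2(P-1)D+HD$ units apart. They give one bundle into each middle node, with difference $2M\Pi$, and one bundle out of each of $z_1,\dots,z_H$, with difference $2M\Pi-D$.

All these differences are positive, and each bundle has fewer than $P$ arcs of capacity at most $D$. Lemma 2.1 therefore applies with $\ell=p$.

Including those of the core, there are $O(Q+HD)$ bundles. Each is replaced by $O(\nu)$ arcs of capacity at most $DP$. Their data are given in closed form, so the bundles never have to be listed. Step 4° adds $O(Q+H)$ arcs, because $Q\le P$. This proves the bounds on time and size. The bound on the data follows from $\kappa\le3^\nu$.

Before step 3°, all arcs run forward in the order: node 1, the chain, node $n$. The core is series-parallel, so adding nodes 1 and $n$ gives treewidth at most four. Node 2 is adjacent only to $n$. The replacements of Lemma 2.1 preserve both acyclicity and this bound. □

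### 3.3. Lower bounds for $(\mathrm P_2)$

We use SETH in its usual randomized form: for every $\varepsilon>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT with $\nu$ variables in $O(2^{(1-\varepsilon)\nu})$ time. Time is measured on a word RAM.

Call an instance of $(\mathrm P_2)$ *elementary* if its network is acyclic and has treewidth at most four, $f$ has the form (2.2), and all data are integers of $O(\log m)$ bits. The constant in this last bound may depend on the exponents $\alpha,\beta$ below. On such an instance, $f$ can be evaluated in constant time.

**Theorem 3.3.** *Assume SETH and let $\varepsilon>0$. No deterministic or bounded-error randomized algorithm solves all elementary instances of $(\mathrm P_2)$*

*(i) with $U\le m^\alpha$ in $O(m^{2+\alpha-\varepsilon})$ time, for any fixed $\alpha\ge1$;*

*(ii) with $U\le m^\alpha$ in $O(m^{3(1+\alpha)/2-\varepsilon})$ time, for any fixed $\alpha\in[0,1]$;*

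*(iii) with $v_{\max}\le m^\beta$ in $O(m^{1+\beta-\varepsilon})$ time, for any fixed $\beta>0$.*

*Proof:* Let $\omega$ be $2+\alpha$, $3(1+\alpha)/2$ or $1+\beta$ in the three cases, and put $\mu=2^{\nu/\omega}$. In each case we turn $\Phi$, in $O^*(\mu)$ time, into an instance of the stated class with $\mu\le m=O^*(\mu)$. We may increase $m$ by adding isolated unit arcs. Since $\nu=O(\log m)$, the instance will be elementary.

(i) Take $q=r=\lfloor\log_2\mu\rfloor$ and $p=\nu-2q$. Then $p\ge q$ and $P\le4\mu^\alpha$. Lemma 3.2 gives $m=O^*(\mu)$ and $U=O^*(\mu^\alpha)$. Padding to a suitable size $O^*(\mu)$ ensures that $U\le m^\alpha$.

(ii) Take $q=r=\lfloor\nu/3\rfloor$ and $p=\nu-2q$. The instance has $O^*(2^{\nu/3})$ arcs, of capacity $O^*(2^{\nu/3})$. Split each arc into parallel arcs of capacity at most $\lfloor\mu^\alpha\rfloor$. Since $\mu^\alpha\le2^{\nu/3}$ and $\mu^{1+\alpha}=2^{2\nu/3}$, the number of arcs becomes
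$$O^*(2^{2\nu/3}/\mu^\alpha)=O^*(\mu).$$
After padding to $m\ge\mu$, we have $U\le m^\alpha$.

(iii) Take $q=0$, $r=\lfloor\log_2\mu\rfloor$ and $p=\nu-r$. Then $m=O^*(\mu)$ and $v_{\max}=O^*(P)=O^*(\mu^\beta)$. Padding ensures that $v_{\max}\le m^\beta$.

By Lemma 3.2, an $O(m^{\omega-\varepsilon})$ algorithm would decide $\Phi$ in time

$$O^*\bigl(2^{\nu/\omega}+2^{(1-\varepsilon/\omega)\nu}\bigr).$$

Here $\omega>1$ does not depend on the clause length, and for $k$-SAT the number $\kappa$ is polynomial in $\nu$. This contradicts SETH. □

Parts (i) and (iii) match the bounds $\tilde O(m^2U)$ and $\tilde O(mv_{\max})$. In particular, SETH excludes both $O(m^{2-\varepsilon}U)$ and $O(m^2U^{1-\varepsilon})$.

**Corollary 3.4.** *Under SETH, the three bounds of Theorem 3.3 also hold for computing the minimum costs $g(0),g(1),\dots,g(v_{\max})$ in an ordinary network with one source and one sink. The network may be required to be acyclic, of treewidth at most four, with integral data of $O(\log m)$ bits.*

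*Proof:* Omit node 2 from the instances above. By Lemma 2.2, $\Phi$ is satisfiable exactly when $g(v)<2Mv^2$ for some integer $v$. Scanning the list takes $O(Y)$ operations, and in each case $Y=O^*(2^{(1-\varepsilon')\nu})$ for some fixed $\varepsilon'>0$. □

The cost of approximation is determined as well.

**Corollary 3.5.** *Suppose that the network data are polynomially bounded integers and that $f$ can be evaluated in constant time. For $0<\eta<1$, a feasible solution of $(\mathrm P_2)$ with at least $1-\eta$ times the optimal value can be found in $m^{1+o(1)}/\eta$ time, with high probability. Under SETH, for $\eta=m^{-\beta}/2$ with any fixed $\beta>0$, no algorithm does so in $O((m/\eta)^{1-\varepsilon})$ time for any $\varepsilon>0$.*

*Proof:* The feasibility of a given $y$ is decided by one minimum cost flow computation, which takes $m^{1+o(1)}$ time with high probability [4]. Recall that feasibility is preserved when $y$ decreases.

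By binary search, find the largest amount $v_0$ that one factory alone can deliver. Both coordinates of every feasible $y$ are at most $v_0$, and the optimal value is at least $v_0$. Put $\delta=\max\{1,\lfloor\eta v_0\rfloor\}$. For each of the $O(1/\eta)$ multiples $y_1$ of $\delta$ in $[0,v_0]$, find the largest feasible $y_2$, if any, by binary search. Rounding an optimal $y_1$ down to such a multiple loses at most $\delta-1\le\eta v_0$.

If $v_{\max}\le m^\beta$ and $\eta=m^{-\beta}/2$, an approximate solution is optimal. The lower bound thus follows from Theorem 3.3 (iii). □

For unit capacities, Theorem 3.3 gives the exponent $3/2$, while Algorithm C has exponent 2. A different core gives evidence for the larger value.

**Theorem 3.6.** *Let $0<\varepsilon<1$. Suppose that $(\mathrm P_2)$ with unit capacities, $f$ of the form (2.2) and polynomially bounded integral data can be solved in $O(m^{2-\varepsilon})$ time on arbitrary networks. Then a shortest directed cycle in a graph with $m$ arcs and polynomially bounded positive integral lengths can be measured in $\tilde O(m^{2-\varepsilon})$ time.*

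*Proof:* Delete isolated nodes. By binary search, it suffices to decide whether some cycle is shorter than a given positive integer $\Gamma$.

Split each node $w$ into $w'$ and $w''$, joined by an arc $(w',w'')$ of cost zero and an arc $(w'',w')$ of cost $\Gamma$. Replace each original arc $(w,z)$ by $(w'',z')$, with its length as cost. Give all arcs capacity one, and take this network as the core.

For each $w$ in turn, make two moves. The first injects one unit at $w''$ and withdraws it at $w'$. Its value $\pi_k$ is the minimum of $\Gamma$ and the length of a shortest cycle through $w$; set $\theta_k=\Gamma$. The second injects one unit at $w'$ and withdraws it at $w''$, so that $\pi_k=0$; set $\theta_k=0$.

Take $M=Y\Gamma+1$, and attach node 2 by $Y$ unit arcs. The instance has $O(m)$ unit arcs, and Lemma 2.3 decides the question. □

Through color coding [2], such an algorithm would contradict the $k$-cycle hypothesis [3]. This states that for every $\varepsilon>0$ there is a $k$ for which directed $k$-cycles cannot be detected in $O(m^{2-\varepsilon})$ time. The related weighted cycle problems are studied in [12].

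### 3.4. Numerical example

Let $\Phi=(\xi_1\vee\xi_2)\wedge(\neg\xi_2\vee\xi_3)$, with one variable in each block. Then $P=Q=R=2$, $D=10$ and $H=4$. Formula (3.3) gives

$$\sigma(0,0)=0,\quad\sigma(1,0)=80,\quad\sigma(0,1)=40,\quad\sigma(1,1)=220 .$$

Procedure R makes six moves, with $Y=81$ and $M=1+81\cdot882=71443$.

| Move | $v_k$ | $(a,i)$ | $(\xi_1,\xi_2)$ | $\theta_k$ | $\pi_k$ | $g(v_k)-2Mv_k^2$ |
|---|---|---|---|---|---|---|
| start | 1 | (0,0) | (0,0) | 2 | 2 | 0 |
| forward | 11 | (1,0) | (1,1) | 322 | 321 | −1 |
| backward | 21 | (0,0) | (0,0) | 2 | 2 | 0 |
| shift | 61 | (0,1) | (0,1) | 162 | 161 | −1 |
| forward | 71 | (1,1) | (1,0) | 882 | 880 | −2 |
| backward | 81 | (0,1) | (0,1) | 162 | 161 | −1 |

The last column is minus the number of values of $\xi_3$ that complete a satisfying assignment. The plans of value 81 that meet the budget are exactly those with $y_1\in\{11,61,71,81\}$.

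## 4. Conclusion

Under SETH, the second factory raises the complexity from almost linear to $(mv_{\max})^{1-o(1)}$, even on very simple networks. For $U=m^\alpha$ with $\alpha\ge1$, the bound $\tilde O(m^2U)$ of [11] admits no polynomial improvement. The same limits apply to the augmenting-path method of Ford and Fulkerson [8], implemented with potentials [7], when it is used to list the costs of all flow values.

The lower bounds are conditional, and they use costs that are polynomial in $m$ but not small. For $0\le\alpha<1$, we have not closed the gap between the exponents $3(1+\alpha)/2$ and $2+\alpha$ under SETH. Theorem 3.6 closes it at $\alpha=0$ only under a different hypothesis and on general networks. The loss in our construction arises because each shift spends flow on every stage separately.
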